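\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithmic,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\vect}{\boldsymbol}
\newcommand{\A}{\vect{A}}
\newcommand{\Cm}{\vect{C}}
\newcommand{\D}{\vect{D}}
\newcommand{\G}{\vect{G}}
\newcommand{\I}{\vect{I}}
\newcommand{\R}{\vect{R}}
\newcommand{\Sig}{\vect{\Sigma}}
\newcommand{\Proj}{\vect{\Pi}}
\newcommand{\ab}{\vect{a}}
\newcommand{\bb}{\vect{b}}
\newcommand{\eb}{\vect{e}}
\newcommand{\gb}{\vect{g}}
\newcommand{\hb}{\vect{h}}
\newcommand{\ib}{\vect{i}}
\newcommand{\kb}{\vect{k}}
\newcommand{\ub}{\vect{u}}
\newcommand{\vb}{\vect{v}}
\newcommand{\wb}{\vect{w}}
\newcommand{\xb}{\vect{x}}
\newcommand{\yb}{\vect{y}}
\newcommand{\zb}{\vect{z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

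\title{Reduced-Dimension Multiuser Detection Under a Nearly Necessary Condition on the Front-End}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced-dimension multiuser detector (RD-MUD) observes $N$ users, at most $K$ of them active, through $M\ll N$ correlators. Xie, Eldar and Goldsmith guaranteed correct detection under a condition on the coherence of the front-end matrix, which forces $M$ to grow like $K^2$. We replace the coherence by a cancellation constant, which measures how short an integer combination of the columns can be. For every matrix, this constant determines the noise tolerance lost to interference up to an absolute factor. A polynomial-time detector that can retract its decisions loses at most a constant multiple of it, for all active sets and all gains. Conversely, when the noise correlations are bounded as in the coherence guarantee, every detector of any complexity loses at least a constant multiple of it. The new condition is strictly weaker than restricted isometry. We also improve the dependence on the signature correlations. For randomly oriented signatures we find the sharp number of correlators in the noise-limited regime, and for arbitrary signatures we give a deterministic front-end whose size is nearly linear in $K$.
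\end{abstract}

\section{Introduction}

In multiuser detection (MUD), a receiver hears many users at once, each sending a symbol on its own signature waveform, and must decide what each of them sent \cite{Verdu}. The standard receiver has one correlator per user. When only $K$ of the $N$ users are active, most of these correlators observe nothing but noise and interference.

Xie, Eldar and Goldsmith \cite{XEG} proposed the reduced-dimension multiuser detector (RD-MUD), whose $M\ll N$ correlators are specified by an $M\times N$ matrix $\A$. Their main theorem builds on \cite{BEE}. It states that a decision-feedback detector makes no error if the correlation of the noise with each column of $\A$ is below $\tau$ and
\begin{equation}
r_{\min}[1-(2K-1)\mu]\ge 2\tau. \label{old}
\end{equation}
Here $r_{\min}$ is the smallest gain and $\mu$ is the coherence of $\A$. A user alone on the channel needs $r_{\min}\ge2\tau$, so $(2K-1)\mu$ is the fraction of the noise tolerance given up to interference. We call this fraction the \emph{loss}. The requirement $(2K-1)\mu<1$ cannot be relaxed in terms of $\mu$ alone \cite{CWX}. As noted in \cite{XEG}, it forces $M$ to be of order $K^2$.

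Several other lines of work avoid this quadratic bottleneck. Chi, Xie and Calderbank \cite{CXC} need only order $K\log N$ samples when the active set is random. The restricted isometry property (RIP) gives guarantees for every active set \cite{Zhang}. With a vanishing isometry constant, or with a Gaussian matrix, iterative thresholding even reaches the sharp noise threshold \cite{Ndaoud,GZ}. However, the best explicit RIP matrices we know of have $K^{3/2+o(1)}$ rows \cite{KM}. Lower bounds on sparse eigenvalues \cite{LM,Oliveira} and expander matrices \cite{BGIKS,JXHC,deCastro} give error bounds in norm under other hypotheses, but these bounds do not yield a loss close to zero. For integer signals there are null space conditions for integer programs \cite{LPST}, distance bounds for exhaustive decoding \cite{FNS}, and sufficient conditions for a semidefinite relaxation \cite{DPZ}. To our knowledge, no earlier result shows that an efficient detector comes close to the smallest possible loss on an arbitrary given matrix.

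We prove such a result. We associate with $\A$ a cancellation constant $\nu_L$, which is at most $(L-1)\mu$, is at most the isometry constant, and can be far smaller than both. Our polynomial-time reduced-dimension exchange (RDX) detector succeeds whenever
\begin{equation}
r_{\min}[1-10\nu_{17K}]>2\tau. \label{new}
\end{equation}
For $K\ge3$, no detector can give this guarantee with the factor $10$ replaced by anything below $1/134$. Hence, if any detector has a vanishing loss on a sequence of matrices, then so does an efficient one.

We also reduce the noise term, which in \cite{XEG} is governed by the smallest eigenvalue of the Gram matrix $\G$ of the signatures. For randomly oriented signatures in the noise-limited regime, we show that the average of the $M$ \emph{largest} eigenvalues takes its place, and that no front-end does better. For arbitrary signatures, we construct a deterministic front-end governed by the harmonic mean of the eigenvalues, in which interference costs only $KN^{o(1)}$ correlators.

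Several of our tools are borrowed. The RDX detector is a local search, like bit flipping \cite{SS} and the swap algorithm that Gamarnik and Zadik analyzed for Gaussian matrices \cite{GamZad}. Its halving step sizes follow proximity scaling \cite{HS}. We pass from integer to real vectors by Maurey's sampling argument, which is used in a related way in \cite{LM,Oliveira}. Separate noise levels for active and inactive users are familiar from the Gaussian sequence model \cite{BNST}. Correlating with principal eigenvectors was proposed by Li et al.\ \cite{LRSE} under an average divergence criterion.

Section \ref{sec:back} recalls the model and the coherence guarantee. Section \ref{sec:rdx} defines the detector and the cancellation constant. Section \ref{sec:perf} states the results, and Section \ref{sec:ex} gives two examples. The proofs are in the appendices.

\section{Background}\label{sec:back}

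\subsection{Notation}

Bold letters are vectors and matrices, $\ab_n$ is column $n$ of $\A$, and $\ib_n$ is column $n$ of the identity $\I$. An unmarked norm is Euclidean, and $\log$ is the natural logarithm. The standard Gaussian tail is $Q(t)$. We use $Q(t)\le e^{-t^2/2}/(t\sqrt{2\pi})$ for $t>0$, and the fact that the two sides have ratio tending to one as $t\to\infty$.

\subsection{System Model}

We work in the synchronous model of \cite{XEG}. The receiver observes $\sum_n r_nb_ns_n(t)$ in white Gaussian noise of variance $\sigma^2$. The signatures $s_n(t)$ have a positive definite Gram matrix $\G$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The gains $r_n$ are real, nonzero and known, and we put
\[
\R=\diag\{r_n\},\qquad r_{\min}=\min_n|r_n|,\qquad r_{\max}=\max_n|r_n|.
\]
The symbol $b_n$ is $\pm1$ on an unknown active set $\mathcal I$ and zero elsewhere. The receiver knows only that $|\mathcal I|\le K$, where $1\le K\le N$. The probability-of-symbol-error is $P_e=\mathbb P\{\hat\bb\ne\bb\}$, with $\bb$ fixed.

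Correlator $m$ uses the waveform $\sum_n[\A\G^{-1}]_{mn}s_n(t)$, where $\A\in\mathbb C^{M\times N}$. The front-end output is then
\begin{equation}
\yb=\A\R\bb+\wb,\qquad \wb=\A\wb_0,\qquad \wb_0\sim\mathcal N(\vect 0,\sigma^2\G^{-1}), \label{model}
\end{equation}
with $\wb_0$ real. We take $\|\ab_n\|=1$ and write
\[
\Cm=\Re[\A^H\A],\qquad \ub=\Re[\A^H\wb],\qquad \sigma_u^2=\max_n\operatorname{var}(u_n).
\]
Thus $\|\A\hb\|^2=\hb^\top\Cm\hb$ for real $\hb$. Since $\ub=\Cm\wb_0$,
\begin{equation}
\sigma_u^2=\sigma^2\max_n[\Cm\G^{-1}\Cm]_{nn}\le\frac{\sigma^2}{\lambda_N}\max_n\ab_n^H\A\A^H\ab_n. \label{var}
\end{equation}

\subsection{The Coherence Guarantee}

Let $\mu=\max_{n\ne\ell}|\ab_n^H\ab_\ell|$. For $\alpha>0$ define
\begin{equation}
t_0=\sqrt{2(1+\alpha)\log N},\qquad t_1=\sqrt{2\alpha\log N+2\log K}\le t_0, \label{t}
\end{equation}
and let $\tau$ be $t_0$ times the square root of the right side of \eqref{var}. Theorem 1 of \cite{XEG} shows that under \eqref{old} the reduced-dimension decision-feedback (RDDF) detector satisfies
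\begin{equation}
P_e\le N^{-\alpha}[\pi(1+\alpha)\log N]^{-1/2}. \label{oldPe}
\end{equation}
The reduced-dimension decorrelating (RDD) detector satisfies the same bound if $r_{\min}-(2K-1)\mu r_{\max}\ge2\tau$. Both proofs show that the detector is correct for \emph{every} noise vector whose correlations are below $\tau$.

Condition \eqref{old} limits $M$ in two ways. By the Welch bound, $M$ is at least of order $\min\{K^2,N\}$. Also $\max_n\ab_n^H\A\A^H\ab_n\ge N/M$, which is the noise folding effect \cite{AE}, so \eqref{old} requires
\begin{equation}
\frac{r_{\min}^2}{\sigma^2}\cdot\frac{M\lambda_N}{N}\ge4t_0^2. \label{oldM}
\end{equation}

\section{Reduced-Dimension Exchange (RDX) Detection}\label{sec:rdx}

\subsection{RDX Detector}

The RDDF detector never withdraws a user that it has declared active. The RDX detector instead keeps an estimate $\zb$ of $\R\bb$ and revises it by steps that can be undone. Given noise levels $\tau_0\ge\tau_1>0$ for inactive and active users, it lowers the cost
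\begin{equation}
F(\zb)=\tfrac12\|\yb-\A\zb\|^2+\kappa\|\zb\|_1,\qquad \kappa=\tfrac12(\tau_0-\tau_1). \label{cost}
\end{equation}

Write $|r_n|=2^{j_n}\rho_n$, where $j_n\ge0$ is an integer and $r_{\min}\le\rho_n<2r_{\min}$. In stage $j$, the estimate of user $n$ moves in steps of size $2^j\rho_n$. All steps in one stage therefore agree within a factor of two, however unequal the gains are.

An integer vector $\kb$ records the net steps taken in the current stage. A \emph{move} either changes one entry of $\kb$ by $\pm1$, or changes two different entries by $\pm1$ each, at least one of them toward zero. The second kind is an \emph{exchange}. A move is \emph{admissible} if the resulting vector $\kb'$ has $\|\kb'\|_1\le8K$.

\begin{algorithm}[h]
\caption{RDX detector}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\A$, $\R$, $\yb$, the bound $K$, the weight $\kappa$, and a tolerance $\zeta>0$.
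\STATE Set $\zb=\vect0$ and $J=\lceil\log_2(\sqrt K\,r_{\max}/r_{\min})\rceil$. Carry out Steps 3--5 for $j=J,J-1,\dots,0$.
\STATE Set $\theta=2^jr_{\min}$, $d_n=2^j\rho_n$, $\D=\diag\{d_n\}$, $\zb^0=\zb$ and $\kb=\vect0$.
\STATE While an admissible move $\kb\to\kb'$ has $F(\zb^0+\D\kb')<F(\zb^0+\D\kb)-\zeta\theta^2$, make any such move.
\STATE Set $\zb=\zb^0+\D\kb$.
\STATE \textbf{Output}: $\hat\bb=\R^{-1}\zb$.
\end{algorithmic}
\end{algorithm}

Every stage ends, since $\kb$ ranges over a finite set. At any time there are $O(KN)$ candidate moves. If $\Cm$ is stored and $\Re[\A^H(\yb-\A\zb)]$ is kept up to date, each candidate is evaluated in $O(1)$ operations.

\subsection{Choice of $\A$}

For an integer $L\ge1$, define the \emph{cancellation constant} of $\A$ by
\begin{equation}
\nu_L=\max\left\{1-\frac{\|\A\eb\|^2}{\|\eb\|_1}:\ \eb\in\mathbb Z^N,\ 0<\|\eb\|_1\le L\right\}. \label{nu}
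\end{equation}
It is the largest fraction of their total energy that at most $L$ signed columns can cancel, where a column may be repeated with the same sign. Clearly $0=\nu_1\le\nu_2\le\dots\le1$. The definition involves finitely many vectors and places no upper bound on $\|\A\eb\|$.

\begin{lemma}\label{lem:nu}
The cancellation constant has the following properties.
\begin{enumerate}
\item $\nu_2=\max_{n\ne\ell}|C_{n\ell}|\le\mu$.
\item If $2\le L\le L'$, then $\nu_{L'}\le\frac{L'-1}{L-1}\nu_L$. In particular, $\nu_L\le(L-1)\mu$.
\item If $\|\A\hb\|^2\ge(1-\delta)\|\hb\|^2$ for all real $\hb$ with at most $L$ nonzero entries, then $\nu_L\le\delta$.
\end{enumerate}
\end{lemma}

Appendix \ref{app:nu} contains the proof. By part 3, any matrix with a small isometry constant is a good choice. This includes the Gaussian and random partial Fourier matrices used in \cite{XEG}, with $K(\log N)^{O(1)}$ rows. Theorem \ref{thm:det} and Section \ref{sec:ex} give matrices of other kinds.

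\section{Performance of RDX}\label{sec:perf}

\subsection{Equal Gains Without Noise}

A simple case shows why $\nu_L$ is relevant. With unit gains and no noise, the error $\eb=\bb-\zb$ of an integer estimate is an integer vector. If $0<\|\eb\|_1\le L$, then
\[
\|\Cm\eb\|_\infty\ge\frac{\eb^\top\Cm\eb}{\|\eb\|_1}\ge1-\nu_L.
\]
A unit step at the most correlated user therefore lowers $\|\A\eb\|^2$ by at least $1-2\nu_L$. When $\nu_L<1/2$, no wrong estimate in this range is a local minimum.

Two difficulties remain. The chosen user may be inactive, so the error can grow beyond $L$. Also, with unequal gains the error is not an integer vector. The bound on $\|\kb\|_1$ and the exchanges deal with the first difficulty, and the stages deal with the second.

\subsection{Cancellation Based Performance Guarantee}

Define the event
\begin{equation}
\mathcal G=\{|u_n|\le\tau_1\text{ for }n\in\mathcal I,\quad|u_n|\le\tau_0\text{ for }n\notin\mathcal I\}. \label{event}
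\end{equation}
For $\tau_0=\tau_1=\tau$ it contains the event used in \cite{XEG}.

\begin{thm}\label{thm:main}
Let $\A\in\mathbb C^{M\times N}$ be any matrix with unit-norm columns, let $\yb=\A\R\bb+\wb$, and let $\tau_0\ge\tau_1>0$.
\begin{enumerate}
\item Suppose that $\zeta>0$ and
\begin{equation}
r_{\min}[1-10\nu_{17K}-4\zeta]\ge\tau_0+\tau_1. \label{suff}
\end{equation}
Then the RDX detector returns $\bb$, for every $\bb$ with at most $K$ active users and every $\wb$ for which $\mathcal G$ holds. It makes at most $102K(J+1)/\zeta$ moves.
\item Let $r>0$. Suppose that for every $\R$ with $r_{\min}\ge r$ some detector, of any complexity, returns $\bb$ for every $\bb$ with at most $K$ active users and every $\wb\in\A\mathbb R^N$ for which $\mathcal G$ holds. Then
\begin{equation}
r\,[1-\tfrac12\nu_{\lceil K/2\rceil}]\ge\tau_0+\tau_1. \label{nec}
\end{equation}
For $K\ge3$ this implies $r[1-\nu_{17K}/134]\ge\tau_0+\tau_1$.
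\end{enumerate}
\end{thm}

The proof, in Appendix \ref{app:main}, bounds the energy $\|\A(\R\bb-\zb)\|^2$ at the end of a stage from both sides. The absence of a useful move gives an upper bound. Rounding the error at random to an integer vector gives a lower bound through $\nu_{17K}$. The two bounds are compatible only if at most $4K$ steps separate $\zb$ from $\R\bb$, and in the last stage only if $\zb=\R\bb$. For part 2, we show that greedy descent from a short integer combination reaches a signal that cannot be told apart from silence.

\textit{Remarks:}
\begin{enumerate}
\item For $K\ge3$, the smallest loss of any detector on $\mathcal G$ lies between $\nu_{17K}/134$ and $10\nu_{17K}$. The RDX detector attains the upper value up to $4\zeta$, which can be made as small as desired.
\item Condition \eqref{suff} does not involve $r_{\max}$. The near-far ratio affects only the running time, and only logarithmically.
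\item By Lemma \ref{lem:nu}, \eqref{suff} recovers \eqref{old} up to the constant multiplying $K\mu$. Since \eqref{old} can be tested in advance, a receiver that runs RDDF when \eqref{old} holds, and RDX otherwise, has both guarantees.
\item Part 1 and its proof hold for all integer symbols $b_n$, with $r_{\max}$ replaced by a known bound on $|r_nb_n|$. Pulse amplitude modulation of any order thus needs no stronger condition. Higher order modulation was left as an extension in \cite{XEG}.
\end{enumerate}

\subsection{Bounding the Probability-of-Symbol-Error of RDX}

For any zero-mean Gaussian noise, the union bound and $\tau_1\le\tau_0$ give
\[
\mathbb P(\mathcal G^c)\le2(N-K)Q(\tau_0/\sigma_u)+2KQ(\tau_1/\sigma_u).
\]
Inserting \eqref{t} and the tail bound on $Q$ yields the following.

\begin{corollary}\label{cor}
Let $\wb$ be zero-mean Gaussian, and let $\bb$ have at most $K$ active users.
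\begin{enumerate}
\item If \eqref{suff} holds with $\tau_0=\tau_1\ge\sigma_ut_0$, then RDX satisfies \eqref{oldPe}. In the model \eqref{model}, this covers $\tau_0=\tau_1=\tau$.
\item If \eqref{suff} holds with $\tau_0=\sigma_ut_0$ and $\tau_1=\sigma_ut_1$, then RDX has $P_e\le2N^{-\alpha}[\pi\alpha\log N]^{-1/2}$.
\end{enumerate}
\end{corollary}

\subsection{The Number of Correlators}

We now turn to the restriction \eqref{oldM}. Put
\[
S_M=\lambda_1+\dots+\lambda_M,\qquad \Gamma=\frac{r_{\min}^2}{\sigma^2}\cdot\frac{S_M}{N}.
\]
In this subsection the correlators are real, and a complex correlator counts as two. The converse below concerns the error probability in Gaussian noise and does not refer to $\mathcal G$.

\begin{thm}\label{thm:sharp}
Fix $\alpha>0$ and $0<\eta<1$. Let $N\to\infty$, with the other parameters depending on $N$ in such a way that $M\le N$ and $S_M/(\lambda_1K\log N)\to\infty$.
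\begin{enumerate}
\item Suppose that $\Gamma\le(1-\eta)(t_0+t_1)^2$ and that all gains are equal. Then for large $N$, for every $\G$ with the given eigenvalues, every choice of $M$ correlators and every detector, some $\bb$ with at most $K$ active users has $P_e>N^{-\alpha}$.
\item Suppose that $\Gamma\ge(1+\eta)(t_0+t_1)^2$ and that the eigenvector matrix of $\G$ is uniformly distributed on the orthogonal group. Use the front-end formed from the $M$ principal eigenvectors. With probability tending to one over $\G$, the RDX detector has $P_e\le N^{-\alpha}$ for all gains of magnitude at least $r_{\min}$ and all $\bb$ with at most $K$ active users.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:sharp}. Compared with \eqref{oldM}, the theorem replaces $M\lambda_N$ by $S_M$ and $2t_0$ by $t_0+t_1$, and it shows that no further gain is possible. The next result, proved in Appendix \ref{app:det}, uses no randomness in either the signatures or the front-end.

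\begin{thm}\label{thm:det}
Fix $0<\epsilon\le1/2$ and let $17K\le N$. There is an $M_0\le K\exp((\log\log N)^{O(1)})$ with the following property. Given any $\G$ and any $M$ with $M_0<M\le N$, a deterministic polynomial-time algorithm finds a real $M\times N$ matrix with unit-norm columns for which
\begin{equation}
\nu_{17K}\le2\epsilon,\qquad
\frac{\sigma_u}{\sigma}\le\sqrt{\frac{\tr(\G^{-1})}{(1-\epsilon)(M-M_0)}}+\frac4{\sqrt{\lambda_N}}. \label{detbound}
\end{equation}
\end{thm}

Suppose that $r_{\min}^2\lambda_N/(\sigma^2\log N)\to\infty$, as \eqref{oldM} also requires when $M=o(N)$. The last term of \eqref{detbound} is then negligible in Corollary \ref{cor}. For any fixed $\eta>0$, choosing $\epsilon$ and $\zeta$ small gives $P_e\le N^{-\alpha}$ for large $N$ and all $M\le N$ with
\[
M\ge(1+\eta)\frac{\sigma^2}{r_{\min}^2}(t_0+t_1)^2\tr(\G^{-1})+M_0.
\]

\section{Examples}\label{sec:ex}

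\subsubsection{A matrix without coherence or isometry guarantees}

Index the users by $0,\dots,K$, let $\epsilon=K^{-1/4}$, and take
\[
\ab_0=\ib_0,\qquad \ab_n=-\epsilon\,\ib_0+\sqrt{1-\epsilon^2}\,\ib_n\quad(1\le n\le K).
\]
For an integer vector $\eb$, put $m=\sum_{n\ge1}|e_n|$. Then
\[
\|\A\eb\|^2=\Big(e_0-\epsilon\sum_{n\ge1}e_n\Big)^2+(1-\epsilon^2)\sum_{n\ge1}e_n^2\ge|e_0|-2\epsilon m+(1-\epsilon^2)m,
\]
where we used $t^2\ge2|t|-1$ when $e_0\ne0$. So $\nu_L\le3K^{-1/4}$ for all $L$, and the loss of RDX can be made to vanish as $K$ grows.

In contrast, $(2K-1)\mu\to\infty$. The vector $\hb=(\epsilon K,1,\dots,1)$ has $\|\A\hb\|^2\le K^{-1/2}\|\hb\|^2$, so even the lower half of the RIP fails at order $K+1$. If users $1,\dots,K$ send $+1$ with unit gains and no noise, their correlations with $\yb$ are at most $1+K^{1/2}$. The correlation of the inactive user has magnitude $K^{3/4}$, so RDD and RDDF both select it for large $K$. Theorem \ref{thm:main} therefore cannot hold for those detectors.

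A wide matrix with the same behavior is obtained by using this $\A$ as one diagonal block and a wide matrix with small $\nu_L$ as the other.

\subsubsection{Strongly correlated signatures}

The simulations in \cite{XEG} include a Gram matrix with random eigenvectors and eigenvalues proportional to $1,\dots,N$. For this family, $S_M/(M\lambda_N)=N-(M-1)/2$ and $S_M/\lambda_1\ge M/2$. When $M/(K\log N)\to\infty$, the signal-to-noise threshold of Theorem \ref{thm:sharp} is thus lower than that of \eqref{oldM} by a factor of at least $N/2$.

\section{Conclusions and Discussions}

For every front-end, the cancellation constant determines the loss in worst-case noise tolerance up to an absolute factor, and a local search attains this loss. The same detector reaches the sharp number of correlators for randomly oriented signatures in the noise-limited regime. It also works with deterministic front-ends of nearly linear size.

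We have not optimized the constants, and the gap between the two parts of Theorem \ref{thm:main} is large. Part 1 says nothing when $\nu_{17K}\ge1/10$. Part 2 concerns guarantees that hold throughout $\mathcal G$, so a matrix that violates it may still have a small error probability in Gaussian noise. Unlike the coherence, $\nu_L$ is not known to us to be efficiently computable for a general matrix. Finally, the detector relies on knowing the gains, as the model of \cite{XEG} assumes.

\appendices

\section{Proof of Lemma \ref{lem:nu}}\label{app:nu}

Part 1 follows by inserting $\pm\ib_n$, $\pm2\ib_n$ and $\pm\ib_n\pm\ib_\ell$ in \eqref{nu}. Part 3 follows from $\|\eb\|^2\ge\|\eb\|_1$ for integer $\eb$.

For part 2, it suffices to consider an integer vector $\eb$ with $L<m=\|\eb\|_1\le L'$. Write it as a sum of $m$ signed coordinate vectors. Let $\tilde\eb$ be the sum of $L$ of these terms, chosen uniformly without replacement. Then $\|\tilde\eb\|_1=L$, and counting the cross terms gives
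\[
-\nu_LL\le\mathbb E\{\|\A\tilde\eb\|^2-L\}=\frac{L(L-1)}{m(m-1)}(\|\A\eb\|^2-m).
\]
Hence $1-\|\A\eb\|^2/m\le\nu_L(m-1)/(L-1)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first extend \eqref{nu} to real vectors and then analyze a single stage. Part 1 follows by induction over the stages. Part 2 is proved last.

\begin{lemma}\label{lem:round}
Fix signs $\xi_n\in\{\pm1\}$ and $\theta>0$. Let $\hb=\sum_ip_i\xi_{n_i}\ib_{n_i}$ be a sum of at most $L$ terms with $0<p_i\le2\theta$, where the indices $n_i$ may repeat. Then
\[
\|\A\hb\|^2\ge\sum_ip_i^2-2\theta\nu_L\|\hb\|_1.
\]
\end{lemma}

\begin{proof}
Keep term $i$ with probability $p_i/(2\theta)$, independently, and let $\eb$ be the sum of the vectors $\xi_{n_i}\ib_{n_i}$ that are kept. Terms with the same index have the same sign. Thus $\sum_ip_i=\|\hb\|_1$ and $\mathbb E\|\eb\|_1=\|\hb\|_1/(2\theta)$. Also $\|\eb\|_1\le L$ and $\mathbb E\{2\theta\eb\}=\hb$. By independence and $\|\ab_n\|=1$,
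\[
\|\A\hb\|^2+\sum_ip_i(2\theta-p_i)=4\theta^2\,\mathbb E\|\A\eb\|^2\ge4\theta^2(1-\nu_L)\,\mathbb E\|\eb\|_1=2\theta(1-\nu_L)\|\hb\|_1.
\]
Rearranging proves the claim.
\end{proof}

Put $\xb=\R\bb$, $\nu=\nu_{17K}$ and $\bar\tau=(\tau_0+\tau_1)/2$. With $\hb=\xb-\zb$, the cost \eqref{cost} becomes
\begin{equation}
F(\zb)=\tfrac12\|\A\hb\|^2+\ub^\top\hb+\kappa\|\zb\|_1+\tfrac12\|\wb\|^2. \label{F}
\end{equation}
Throughout a stage, $\theta\le d_n<2\theta$ and $z_n$ is an integer multiple of $d_n$. Let $\kb^*=\D^{-1}(\xb-\zb^0)$, which need not be an integer vector.

\begin{lemma}\label{lem:local}
Suppose that $\mathcal G$ holds and that $\|\kb^*\|_1\le8K$ in some stage. At the end of that stage, let $\hb=\xb-\zb$, $m_n=|h_n|/d_n$ and $E=\sum_nm_nd_n^2$. Then
\begin{equation}
\|\A\hb\|^2\le\Big(\frac{1+\nu}2+\frac{\bar\tau}\theta+\zeta\Big)E. \label{upper}
\end{equation}
\end{lemma}

\begin{proof}
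We consider only indices with $h_n\ne0$. Put $\xi_n=\sgn(h_n)$, so that $k_n^*=k_n+\xi_nm_n$. By \eqref{F}, one step toward $x_n$ lowers the cost by
\[
g_n=F(\zb)-F(\zb+\xi_nd_n\ib_n)=\xi_nd_n[\Cm\hb]_n-\tfrac12d_n^2+\xi_nd_nu_n+\kappa(|z_n|-|z_n+\xi_nd_n|).
\]
If $n\in\mathcal I$, the last two terms sum to at least $-(\tau_1+\kappa)d_n=-\bar\tau d_n$. If $n\notin\mathcal I$, then $z_n=-h_n$ is a nonzero multiple of $d_n$, and the step reduces $|z_n|$ by $d_n$. The two terms then sum to at least $(\kappa-\tau_0)d_n=-\bar\tau d_n$. In both cases,
\begin{equation}
g_n\ge\xi_nd_n[\Cm\hb]_n-\tfrac12d_n^2-\bar\tau d_n. \label{gain}
\end{equation}

Let $\tilde g_n=g_n-\zeta\theta^2-\nu d_n^2/2$. We claim that
\begin{equation}
\sum_nm_n\tilde g_n\le0. \label{claim}
\end{equation}
If $\|\kb\|_1<8K$, every single step is admissible, and the stopping rule gives $\tilde g_n\le0$ for all $n$.

Suppose instead that $\|\kb\|_1=8K$. Let $\mathcal U=\{n:\xi_nk_n<0\}$ and $\mathcal V=\{n:\xi_nk_n\ge0\}$. We have $|k_n^*|\ge|k_n|-m_n$ on $\mathcal U$ and $|k_n^*|=|k_n|+m_n$ on $\mathcal V$. Since $\|\kb^*\|_1\le\|\kb\|_1$, it follows that
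\[
\sum_{n\in\mathcal V}m_n\le\sum_{\ell\in\mathcal U}m_\ell.
\]
For $\ell\in\mathcal U$ the single step is admissible, so $\tilde g_\ell\le0$. For $n\in\mathcal V$ and $\ell\in\mathcal U$, the two steps together form an admissible exchange, which lowers the cost by
\[
g_n+g_\ell-\xi_n\xi_\ell d_nd_\ell C_{n\ell}\le\zeta\theta^2.
\]
Lemma \ref{lem:nu} gives $|C_{n\ell}|\le\nu$, and $d_nd_\ell\le(d_n^2+d_\ell^2)/2$. Hence $\tilde g_n+\tilde g_\ell\le0$. Let $\beta$ be the largest of $0$ and the numbers $\tilde g_n$, $n\in\mathcal V$. Then $\tilde g_\ell\le-\beta$ on $\mathcal U$, so
\[
\sum_nm_n\tilde g_n\le\beta\Big(\sum_{n\in\mathcal V}m_n-\sum_{\ell\in\mathcal U}m_\ell\Big)\le0.
\]
This proves \eqref{claim}.

Multiply \eqref{gain} by $m_n$ and sum over $n$. Using $m_n\xi_nd_n=h_n$ and \eqref{claim}, we obtain
\[
\|\A\hb\|^2\le\sum_nm_n\Big(\frac{1+\nu}2d_n^2+\bar\tau d_n+\zeta\theta^2\Big).
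\]
Now \eqref{upper} follows from $d_n\ge\theta$.
\end{proof}

\begin{lemma}\label{lem:stage}
Assume \eqref{suff} and the hypotheses of Lemma \ref{lem:local} for stage $j$. If $j\ge1$, the stage ends with $\|\D^{-1}\hb\|_1\le4K$ and $\|\A\hb\|^2\le3K\theta^2$. If $j=0$, it ends with $\hb=\vect0$.
\end{lemma}

\begin{proof}
We have $\sum_nm_n=\|\kb^*-\kb\|_1\le16K$. Let $f_n$ be the fractional part of $m_n$. It vanishes for $n\notin\mathcal I$. When $j=0$ it vanishes for all $n$, because $x_n$ is a multiple of $\rho_n$. Therefore
\[
V=\sum_nd_n^2f_n(1-f_n)
\]
is at most $K\theta^2$, and is zero when $j=0$.

Split $h_n$ into $\lfloor m_n\rfloor$ terms of magnitude $d_n$ and, if $f_n>0$, one term of magnitude $f_nd_n$. There are at most $17K$ terms in all, and their squares sum to $E-V$. Also $\theta\|\hb\|_1\le E$. Lemma \ref{lem:round} gives
\[
\|\A\hb\|^2\ge(1-2\nu)E-V.
\]
Put $\omega=\frac52\nu+\zeta>0$. Comparing with \eqref{upper}, we find
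\begin{equation}
\Big(\frac12-\omega-\frac{\bar\tau}\theta\Big)E\le V. \label{key}
\end{equation}
Condition \eqref{suff} says that $\bar\tau\le(\frac12-2\omega)r_{\min}$.

If $j=0$, then $\theta=r_{\min}$ and \eqref{key} gives $\omega E\le0$, so $\hb=\vect0$. If $j\ge1$, then $\bar\tau/\theta\le\frac14-\omega$, and \eqref{key} gives $E\le4K\theta^2$. Hence $\sum_nm_n\le E/\theta^2\le4K$. The factor multiplying $E$ in \eqref{upper} is then at most $3/4$, which gives the bound on $\|\A\hb\|^2$.
\end{proof}

\textit{Proof of part 1.} We show that every stage starts with
\begin{equation}
\|\kb^*\|_1\le8K,\qquad\|\A(\xb-\zb^0)\|^2\le12K\theta^2. \label{inv}
\end{equation}
In stage $J$ we have $\zb^0=\vect0$ and $\theta\ge\sqrt K\,r_{\max}$. So $\|\kb^*\|_1\le K$ and $\|\A\xb\|^2\le K^2r_{\max}^2\le K\theta^2$. From one stage to the next, $\D$ and $\theta$ are halved, and Lemma \ref{lem:stage} preserves \eqref{inv}. By the same lemma, stage $0$ ends with $\zb=\xb$. Thus $\hat\bb=\bb$.

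It remains to count the moves. Every estimate visited in a stage has $\|\hb\|_1\le32K\theta$. By \eqref{suff}, $\tau_0+\kappa\le3\theta/2$. So \eqref{F} gives
\[
\big|F(\zb)-F(\xb)-\tfrac12\|\A\hb\|^2\big|\le(\tau_0+\kappa)\|\hb\|_1\le48K\theta^2.
\]
By \eqref{inv}, $F(\zb)-F(\xb)$ starts at no more than $54K\theta^2$, and it never falls below $-48K\theta^2$. Each move lowers it by more than $\zeta\theta^2$, so each of the $J+1$ stages has at most $102K/\zeta$ moves.

\textit{Proof of part 2.} Put $\gamma=(\tau_0+\tau_1)/r$. We first show that
\begin{equation}
\|\Cm\eb\|_\infty>\gamma\qquad\text{for all }\eb\in\mathbb Z^N\text{ with }0<\|\eb\|_1\le K. \label{sep}
\end{equation}
Suppose that $\eb$ violates this. Choose $r_n=r\max\{1,|e_n|\}$ and $b_n=\sgn(e_n)$, so that $\R\bb=r\eb$. Let $t=\tau_1/(\tau_0+\tau_1)$. The symbol vector $\bb$ with noise $-tr\A\eb$ produces the same output as the zero vector with noise $(1-t)r\A\eb$. In the first case $\|\ub\|_\infty\le\tau_1$, and in the second $\|\ub\|_\infty\le\tau_0$. So $\mathcal G$ holds in both cases, and the detector errs in one of them. This contradiction proves \eqref{sep}.

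Now take an integer vector $\eb$ with $0<m=\|\eb\|_1\le\lceil K/2\rceil$. Apply $m$ times the update
\[
\eb\leftarrow\eb-\sgn([\Cm\eb]_n)\,\ib_n,\qquad n\in\arg\max_\ell|[\Cm\eb]_\ell|.
\]
Before each update, the $\ell_1$ norm of the current vector lies between $1$ and $2m-1\le K$. By \eqref{sep}, each update lowers $\|\A\eb\|^2$ by more than $2\gamma-1$. The final value is nonnegative, so the original vector has $\|\A\eb\|^2\ge m(2\gamma-1)$. Hence $\nu_{\lceil K/2\rceil}\le2-2\gamma$, which is \eqref{nec}.

For $K\ge3$ we have $(17K-1)/(\lceil K/2\rceil-1)\le67$. Lemma \ref{lem:nu} then gives $\nu_{17K}\le67\nu_{\lceil K/2\rceil}$, and the last assertion follows. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Since $S_M/\lambda_1\le M\le N$, the hypothesis gives $K=o(N)$. Put $T=t_0+t_1$ and $p=N^{-\alpha}$. Note that $T^2=O(\log N)$ and $t_1\to\infty$. All estimates below are for large $N$.

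\textit{Proof of part 1.} Take an orthonormal basis of the span of the correlating waveforms, and divide the outputs by $\sigma$. The observation is equivalent to $\sum_nb_n\vb_n+\gb$, where $\gb$ is standard Gaussian. The Gram matrix of the $\vb_n$ has rank at most $M$, and it is at most $(r_{\min}/\sigma)^2\G$ in the semidefinite order. Hence, for every orthogonal projection $\Proj$ of rank at most $K$,
\begin{equation}
\sum_n\|\vb_n\|^2\le N\Gamma,\qquad\sum_n\|\Proj\vb_n\|^2\le\frac{K\lambda_1}{S_M}N\Gamma=o(N\log N). \label{energy}
\end{equation}

Suppose that a detector has $P_e\le p$ for all $\bb$. Put $a=\sqrt{1-\eta/2}\,T$ and $\delta=\eta/8$. By \eqref{energy} and Markov's inequality, the set $\mathcal W=\{n:\|\vb_n\|\le a\}$ has size $N'\ge\eta N/2$. Distinguishing $\bb=\ib_n$ from $\bb=\vect0$ requires $Q(\|\vb_n\|/2)\le p$, so $\|\vb_n\|^2\ge\alpha\log N$ for every $n$. By \eqref{energy} again, uniformly in $\Proj$, all but $o(N)$ users satisfy
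\begin{equation}
\|\Proj\vb_n\|^2\le\delta\|\vb_n\|^2. \label{fresh}
\end{equation}

Draw $\bb$ by choosing $K$ users from $\mathcal W$ one at a time, uniformly without replacement, with independent uniform signs. Put $t=(1-\delta)t_1$. For an active user $n$ define
\[
\mathcal E_n=\{-b_n\vb_n^\top\gb>t\|\vb_n\|\}.
\]
Condition on the users drawn so far, their signs, and $\Proj\gb$, where $\Proj$ projects onto the span of their vectors. This determines their events $\mathcal E_n$. The next user $n$ satisfies \eqref{fresh} with probability at least $1/2$. Its sign makes $-b_n\vb_n^\top\Proj\gb\ge0$ with probability at least $1/2$. Given these choices, $\vb_n^\top(\I-\Proj)\gb$ is a zero-mean Gaussian of variance at least $(1-\delta)\|\vb_n\|^2$. So $\mathcal E_n$ has conditional probability at least
\[
\pi_0=\tfrac14Q(\sqrt{1-\delta}\,t_1).
\]
Since $Ke^{-t_1^2/2}=p$, we have $K\pi_0/p\to\infty$. Some $\mathcal E_n$ therefore occurs with probability at least $1-(1-\pi_0)^K\ge2p$. Write $\mathbb P_{\bb}$ for the law of the observation under $\bb$. The detector errs with probability at most $p$, so
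\begin{equation}
\mathbb E_{\bb}\sum_{n\in\mathcal I}\mathbb P_{\bb}(\{\hat\bb=\bb\}\cap\mathcal E_n)\ge p. \label{avg}
\end{equation}

Let $\bb^{(n)}$ be $\bb$ with user $n$ switched off. The likelihood ratio of $\bb^{(n)}$ to $\bb$ is $\exp(-b_n\vb_n^\top\gb-\|\vb_n\|^2/2)$. The function $v\mapsto tv-v^2/2$ is concave on $[0,a]$, so on $\mathcal E_n$ this ratio is at least $\Lambda=\min\{1,e^{ta-a^2/2}\}$. From \eqref{avg},
\[
\Lambda p\le\mathbb E_{\bb}\sum_{n\in\mathcal I}\mathbb P_{\bb^{(n)}}\{\hat\bb=\bb\}\le p\,\frac{2^{K-1}\binom{N'}{K-1}}{2^K\binom{N'}K}\le p\,\frac{2K}{\eta N}.
\]
The middle inequality groups the terms by the vector $\bb^{(n)}$. Within each group the events $\{\hat\bb=\bb\}$ are disjoint errors, so their probabilities sum to at most $p$.

Since $2K/(\eta N)<1$, we get $a^2/2-ta\ge\log(\eta N/(2K))>0$. Using $t_1^2+2\log(N/K)=t_0^2$, we conclude that
\[
a\ge t+\sqrt{t^2+2\log(\eta N/(2K))}\ge(1-\eta/8)T-o(1).
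\]
This contradicts $a\le(1-\eta/4)T$.

\textit{Proof of part 2.} Let the columns of $\vect U_M$ be the $M$ principal eigenvectors of $\G$, and use the coefficient matrix
\[
\A_0=\diag\{\lambda_1,\dots,\lambda_M\}^{1/2}\,\vect U_M^\top.
\]
Then $\A_0\G^{-1}\A_0^\top=\I$, so the output noise is white with variance $\sigma^2$.

For a fixed unit vector $\hb$, $\|\A_0\hb\|^2$ is distributed as $\sum_{i\le M}\lambda_ig_i^2/\|\gb\|^2$, with $\gb$ standard Gaussian in $\mathbb R^N$. Fix a small $\epsilon>0$. Bernstein's inequality \cite{Vershynin}, applied to the numerator and the denominator, gives
\[
\mathbb P\Big\{\Big|\frac N{S_M}\|\A_0\hb\|^2-1\Big|>\frac\epsilon2\Big\}\le4\exp(-c\epsilon^2S_M/\lambda_1)
\]
for an absolute constant $c>0$. The unit sphere on any $17K$ coordinates has a $1/4$-net of at most $9^{17K}$ points. The maximum modulus of a quadratic form on that sphere is at most twice its maximum on the net \cite{Vershynin}. Take a union bound over at most $(9N)^{17K}$ points. With probability tending to one,
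\[
(1-\epsilon)\frac{S_M}N\|\hb\|^2\le\|\A_0\hb\|^2\le(1+\epsilon)\frac{S_M}N\|\hb\|^2
\]
for all $\hb$ with at most $17K$ nonzero entries.

Let $\vect B$ be the diagonal matrix of column norms of $\A_0$, and write $\A_0\R=\A(\vect B\R)$ with $\A=\A_0\vect B^{-1}$. This does not change the correlators, so $\sigma_u=\sigma$. By Lemma \ref{lem:nu}, $\A$ has $\nu_{17K}\le1-\frac{1-\epsilon}{1+\epsilon}\le2\epsilon$. The gains $\vect B\R$ have magnitude at least $\sigma\sqrt{(1-\epsilon)\Gamma}$. Take $\zeta=\epsilon$, with $\epsilon$ so small that
\[
\sqrt{(1-\epsilon)(1+\eta)}\,(1-24\epsilon)\ge1.
\]
Part 2 of Corollary \ref{cor}, applied to $\A$ and $\vect B\R$, gives $P_e\le N^{-\alpha}$. \qed

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

Put $L=17K$, $\Sig=\G^{-1}$ and $\lambda=1/\lambda_N$, the largest eigenvalue of $\Sig$. A simple bipartite graph of left degree $q$ is an $(L,\epsilon)$-expander if every set of $m\le L$ left vertices has at least $(1-\epsilon)qm$ neighbors.

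We use the following result of Capalbo et al.\ \cite[Theorem 7.3]{CRVW}; see also \cite[Proposition 7]{BGIKS}. For fixed $\epsilon$ and any $L\le N$, one can construct in deterministic polynomial time an $(L,\epsilon)$-expander with $N$ left vertices, degree $q\le\exp((\log\log N)^{O(1)})$, and $M_0=O(Lq)$ right vertices. By taking $\lceil\log2N\rceil$ disjoint copies of the right side, we may assume that $q\ge\log2N$.

We balance this graph by splitting its right vertices, much as in \cite{GLR}. We then put signs on its edges to control the folded noise.

\textit{Balancing.} Give user $n$ the weight $\Sigma_{nn}\le\lambda$, and put $W=q\tr(\Sig)/(M-M_0)$. Go through the neighbors of each right vertex in order, closing a group as soon as its weight reaches $W$. Replace the vertex by one vertex for each group, including a last incomplete group if there is one. Every group has weight at most $W+\lambda$. There are at most $M-M_0$ closed groups and at most $M_0$ incomplete ones. Splitting cannot reduce the number of neighbors of a set, so the new graph is an $(L,\epsilon)$-expander with at most $M$ right vertices.

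Let $A_{in}=\xi_{in}/\sqrt q$ on its edges, for signs $\xi_{in}$ chosen below. Let $A_{in}=0$ elsewhere, adding zero rows if needed.

\textit{The cancellation constant.} We use the argument of \cite{BGIKS}, which works for any signs. Let $\eb$ be an integer vector with $\|\eb\|_1\le L$, and order its support by decreasing $|e_n|$. Call an edge from the support a \emph{collision} if an earlier user is adjacent to the same right vertex. By expansion, the first $m$ users have at most $\epsilon qm$ collisions. Summation by parts shows that the sum of $|e_n|$ over all collisions is at most $\epsilon q\|\eb\|_1$. The triangle inequality in each row then gives
\[
\|\sqrt q\A\eb\|_1\ge(1-2\epsilon)q\|\eb\|_1.
\]
The vector $\sqrt q\A\eb$ has integer entries, so its squared Euclidean norm is at least its $\ell_1$ norm. Hence $\nu_L\le2\epsilon$.

\textit{Choosing the signs.} We use pessimistic estimators \cite{Raghavan}. Define $\vect c_n$ by
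\[
[\vect c_n]_n=0,\qquad[\vect c_n]_\ell=\frac1q\sum_i\xi_{in}\xi_{i\ell}\quad(\ell\ne n),
\]
where $i$ runs over the common neighbors of $n$ and $\ell$. Once all signs are assigned, column $n$ of $\Cm$ is $\ib_n+\vect c_n$. Put $\beta=q/(4\lambda)$. For a partial assignment of the signs, let
\[
\Psi_n=\mathbb E\exp(\beta\,\vect c_n^\top\Sig\vect c_n).
\]
In this expectation the unassigned $\xi_{in}$ of user $n$ are uniform signs, and the unassigned $\xi_{i\ell}$ of all other users are standard Gaussians, all independent.

Initially $\vect c_n$ is Gaussian with a diagonal covariance $\vect V$. Two users share at most $2\epsilon q$ neighbors, so the entries of $\vect V$ are at most $2\epsilon/q$. The eigenvalues of $2\beta\vect V^{1/2}\Sig\vect V^{1/2}$ are therefore at most $\epsilon$. Summing the weights of the $q$ groups that contain user $n$ gives $\tr(\vect V\Sig)\le(W+\lambda)/q$. Thus, initially,
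\[
\Psi_n=\det(\I-2\beta\vect V^{1/2}\Sig\vect V^{1/2})^{-1/2}\le\exp\Big(\frac{\beta(W+\lambda)}{(1-\epsilon)q}\Big).
\]

Now assign one more sign $\xi_{i\ell}$, and average over its two values. This leaves $\Psi_\ell$ unchanged. For $n\ne\ell$, the vector $\vect c_n$ is affine in $\xi_{i\ell}$, and
\[
\exp(\beta\,\vect c_n^\top\Sig\vect c_n)=\mathbb E_{\gb}\exp(\sqrt{2\beta}\,\gb^\top\Sig^{1/2}\vect c_n)
\]
for a standard Gaussian $\gb$. Since $\cosh t\le e^{t^2/2}$, replacing the Gaussian $\xi_{i\ell}$ by a uniform sign does not increase $\Psi_n$. So one of the two values does not increase $\sum_n\Psi_n$.

Assign the signs row by row. In an untouched row, the sign of user $n$ multiplies only symmetric Gaussians and can be ignored. Each $\Psi_n$ is therefore an average of at most two Gaussian integrals. Each integral has a closed form in terms of a determinant and a matrix inverse. Evaluating these to relative accuracy $1/(10Nq)$ takes polynomial time, and lets $\sum_n\Psi_n$ grow by a factor of at most $2$ over all $Nq$ choices. At the end, for every $n$,
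\[
\vect c_n^\top\Sig\vect c_n\le\frac{W+\lambda}{(1-\epsilon)q}+\frac{\log2N}\beta\le\frac{\tr(\Sig)}{(1-\epsilon)(M-M_0)}+6\lambda.
\]
Finally, $[\Cm\Sig\Cm]_{nn}^{1/2}\le\sqrt\lambda+(\vect c_n^\top\Sig\vect c_n)^{1/2}$ and $1+\sqrt6<4$. Together with \eqref{var}, this proves \eqref{detbound}. \qed

\end{document}
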